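# SOLUTION QUALITY OF AUGMENTED LAGRANGIAN METHODS FOR STRONGLY CONVEX OBJECTIVES UNDER COMPLEMENTARITY CONSTRAINTS: AGGREGATED VERSUS COMPONENTWISE FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far above the global optimal value the augmented Lagrangian method can end on a problem with $s$ complementarity pairs and a strongly convex objective with Lipschitzian gradient. The penalty parameter starts small and is multiplied by a fixed $\rho\ge2$ at every iteration. Subproblems are solved only to stationarity, by descent from the previous iterate. The answer depends on how complementarity is written. Suppose it is written as one scalar product inequality and the constraint mappings are affine and uniformly regular. Then all accumulation points are feasible, and their excess over the unconstrained minimum is within a factor of the smallest possible one that depends only on $\rho$ and a condition number. This extends to nonlinear mappings when the optimal excess is small relative to their curvature. With one product inequality per pair, there is no such dimension-free bound. For every $\gamma<1/2$ we construct problems of fixed condition number on which the method, with subproblems solved by gradient flow, converges to a strict local minimizer that loses a factor $s^\gamma$. For affine mappings with surjective Jacobian, the exponent cannot exceed $1/2$ when multipliers are not updated, or $0.52$ when they are updated and $\rho=10$.

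**Key words.** Augmented Lagrangian, complementarity constraints, global optimization, approximation ratio, warm start.

**AMS subject classifications.** 90C30, 90C33, 90C26, 65K05.

## 1. Introduction

Consider the mathematical program with complementarity constraints (MPCC)

$$\text{minimize } f(x)\quad\text{subject to}\quad G(x)\ge0,\ \ H(x)\ge0,\ \ \langle G(x),H(x)\rangle\le0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $G,H:\mathbb R^n\to\mathbb R^s$ are continuously differentiable and the feasible set is nonempty. We call (1.1) the *aggregated* form. The same problem can be given to a solver in the *componentwise* form

$$\text{minimize } f(x)\quad\text{subject to}\quad G(x)\ge0,\ \ H(x)\ge0,\ \ G_i(x)H_i(x)\le0,\ i=1,\dots,s. \tag{1.2}$$

Izmailov, Solodov and Uskov [12] analyzed the safeguarded augmented Lagrangian method of [2], applied directly to (1.1). Under the MPCC linear independence constraint qualification, they proved that feasible accumulation points are C-stationary, and strongly stationary if the multipliers stay bounded. Their experiments contain two observations that this theory does not address. First, the method ended at nonoptimal values less often than the other solvers tested. Second, the aggregated form worked slightly better than the alternatives, in line with the experience of Fletcher and Leyffer [9] with other solvers. We therefore ask whether the method has any guarantee on the objective value it reaches, and whether that guarantee depends on the form.

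The subsequent theory has strengthened the stationarity conclusions. M-stationarity for a second-order method is proved in [4], and weaker constraint qualifications are treated in [3]. Methods that keep complementarity in the subproblems reach M-stationary points [10, 13] and, most recently, strongly stationary points [7]. Such results cannot bound the objective value, since even a strict local minimizer of a perfectly conditioned problem can be arbitrarily poor (Example 3.1).

Global optimality is known when all the nonconvex subproblems are solved globally [6]. For optimal control of the obstacle problem, it can also be certified when the complementarity multiplier is below a convexity threshold [1]. Starting from a convex problem and raising the penalty gradually is the idea of graduated nonconvexity [8]. It is used for MPCC in [11], where it is described as a heuristic. We know of no published bound on the loss incurred by the augmented Lagrangian method with local subproblem solutions beyond the convex regime.

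Let $f^*$ be the optimal value of the MPCC, and set

$$f_0=\min_{x\in\mathbb R^n}f(x),\qquad \Delta=f^*-f_0 .$$

We measure a feasible point $\bar x$ by the ratio $(f(\bar x)-f_0)/\Delta$. If $f\ge0$, a bound $\Theta$ on this ratio implies $f(\bar x)\le\Theta f^*$.

In Section 2, we state the method and prove estimates valid for arbitrary inequality constraints. As in [12], all constraints are penalized and the subproblems are unconstrained. We require that the penalty parameter start small and grow by a fixed factor $\rho\ge2$ at every iteration, and that the inner solver not increase the augmented Lagrangian.

Section 3 contains the upper bounds, for strongly convex $f$ with Lipschitzian gradient and uniformly regular $(G,H)$. They involve a condition number $\chi$ and the exponent

$$\omega=1+2\log_\rho(1+1/\rho), \tag{1.3}$$

which can be replaced by $1$ if multipliers are not updated. For (1.1), the ratio is $O(\chi^{2\omega})$, independently of $n$ and $s$. Nonlinear $G$ and $H$ are allowed if $\Delta$ is small relative to their curvature. For (1.2), with $(G,H)$ affine and surjective, the ratio is $O(\chi^{2\omega}s^{\omega/(1+\omega)})$.

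Section 4 shows that the dependence on $s$ in the second bound is real. For every $\gamma<1/2$, there are problems with fixed $\chi$ and arbitrarily large $s$ on which the method applied to (1.2), with gradient flow as the inner solver, loses a factor $s^\gamma$. On the same problems and with the same inner solver, the form (1.1) loses only a bounded factor. These are worst-case results on very large instances, and we do not claim that they account for the behavior on any particular test collection.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm. We write $t^+=\max\{0,t\}$ and $t^-=\max\{0,-t\}$, componentwise for vectors. The notation $a\lesssim b$ means that $a\le Cb$ with $C$ depending only on $\rho$.

## 2. General estimates

In this section we minimize $f$ subject to arbitrary smooth constraints $g(x)\le0$. In Sections 2 and 3 the proofs use the normalization $f_0=0$. The augmented Lagrangian is

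$$L_c(x,\mu)=f(x)+\frac1{2c}\|(\mu+cg(x))^+\|^2 .$$

**ALGORITHM 2.1.** Choose $x^0\in\mathbb R^n$, $c_0>0$ and $\rho\ge2$. Set $\bar\mu^0=0$ and $k=0$.

1. Compute a stationary point $x^{k+1}$ of $L_{c_k}(\cdot,\bar\mu^k)$ such that
$$L_{c_k}(x^{k+1},\bar\mu^k)\le L_{c_k}(x^k,\bar\mu^k). \tag{2.1}$$
2. Set $\mu^{k+1}=(\bar\mu^k+c_kg(x^{k+1}))^+$, and choose any $\bar\mu^{k+1}$ with $0\le\bar\mu^{k+1}\le\mu^{k+1}$.
3. Set $c_{k+1}=\rho c_k$, increase $k$ by 1, and go to step 1.

If $\bar\mu^{k+1}$ is the projection of $\mu^{k+1}$ onto the usual safeguarding box, this is an admissible realization of [12, Algorithm 2.1]. Step 2 also covers the unsafeguarded update and the quadratic penalty method, in which $\bar\mu^k=0$ for all $k$. In the latter case we set $\omega=1$; otherwise $\omega$ is given by (1.3). Any descent method started from $x^k$ satisfies (2.1).

We call a run *well started* if

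$$L_{c_0}(x^1,0)\le f^*. \tag{2.2}$$

This holds if the first subproblem is solved globally. In the setting of Section 3, it holds automatically for small $c_0$.

Set $E_0=0$ and $b=\rho(\rho+2)/(2(\rho-1))$. For $k\ge1$ define

$$E_k=\frac{\|\mu^k\|^2}{c_{k-1}},\qquad P_k=\langle\mu^k,g(x^k)\rangle,$$

$$A_k=f(x^k)+\tfrac12E_k,\qquad B_k=f(x^k)+bE_k,\qquad V_k=\Delta+\max_{1\le i\le k}B_i .$$

Then $A_k=L_{c_{k-1}}(x^k,\bar\mu^{k-1})$ and $A_k\le B_k\le2bA_k$. Condition (2.2) says that $A_1\le\Delta$.

The first lemma shows that $B_k$ can increase only when $P_k>0$.

**LEMMA 2.1.** *For every run and every $k\ge1$,*

$$\|\bar\mu^{k-1}\|^2\le c_{k-1}E_{k-1}/\rho,\qquad P_k\le E_k\le2P_k+E_{k-1}/\rho, \tag{2.3}$$

$$A_{k+1}\le L_{c_k}(x^k,\bar\mu^k)\le\rho^\omega A_k, \tag{2.4}$$

$$B_{k+1}\le B_k+(2b-1)P_{k+1}. \tag{2.5}$$

*If $\Delta>0$, then for all $l\ge k$,*

$$V_l\lesssim\rho^{\omega(l-k)}V_k,\qquad \log\frac{V_l}{V_k}\lesssim\sum_{i=k+1}^l\frac{P_i^+}{V_i}. \tag{2.6}$$

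*Proof.* The first inequality in (2.3) follows from $\bar\mu^0=0$ and steps 2 and 3. Whenever $\mu^k_i>0$, we have $c_{k-1}g_i(x^k)=\mu_i^k-\bar\mu_i^{k-1}$. Hence $c_{k-1}P_k=\langle\mu^k,\mu^k-\bar\mu^{k-1}\rangle$. This number lies between $(\|\mu^k\|^2-\|\bar\mu^{k-1}\|^2)/2$ and $\|\mu^k\|^2$, which proves (2.3).

Since $c_{k-1}g(x^k)\le\mu^k$, we have $(\bar\mu^k+c_kg(x^k))^+\le(1+\rho)\mu^k$. With $\kappa=(1+\rho)^2/\rho$, condition (2.1) gives

$$A_{k+1}\le L_{c_k}(x^k,\bar\mu^k)\le f(x^k)+\kappa E_k/2 .$$

If $\bar\mu^k=0$, then $\kappa$ can be replaced by $\rho$. This proves (2.4). Using (2.3), we also get

$$B_{k+1}=A_{k+1}+(b-\tfrac12)E_{k+1}\le f(x^k)+\Big(\frac\kappa2+\frac{b-1/2}{\rho}\Big)E_k+(2b-1)P_{k+1}.$$

The coefficient of $E_k$ equals $b$, so (2.5) holds.

The first part of (2.6) follows from (2.4). It gives $V_i\lesssim V_{i-1}$, while (2.5) gives $V_i-V_{i-1}\lesssim P_i^+$. Therefore $\log(V_i/V_{i-1})\le(V_i-V_{i-1})/V_{i-1}\lesssim P_i^+/V_i$. Summing proves the second part. ∎

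**LEMMA 2.2.** *Let $W\ge A_1$. Suppose that*

$$\tfrac12f(x^k)+P_k\le W+\frac{E_{k-1}}{4\rho}$$

*for every $k\le q$ with $P_k>0$. Then $B_k\lesssim W$ for all $k\le q$.*

*Proof.* Whatever the sign of $P_k$, we have $P_k\le W+E_{k-1}/(4\rho)$. By (2.3) and $\rho\ge2$, it follows that $E_k\le2W+\frac34E_{k-1}$, and hence $E_k\le8W$. If $P_k>0$, the assumption now gives $f(x^k)\le4W$, so $B_k\le(4+8b)W$. If $P_k\le0$ and $k\ge2$, then $B_k\le B_{k-1}$ by (2.5). Finally, $B_1\le2bW$. ∎

## 3. Objective value bounds for MPCC

Let $F=(G,H)$. We use the following assumptions.

- **(A1)** The function $f$ is strongly convex with modulus $\sigma_f>0$, and $f'$ is Lipschitz-continuous with constant $\ell_f$.
- **(A2)** For all $x$, $\|F'(x)\|\le\ell_F$, and $F'$ is Lipschitz-continuous with constant $K\ge0$.
- **(A3)** There is $\sigma_F>0$ such that $\|(F'(x))^{\rm T}\lambda\|\ge\sigma_F\|\lambda\|$ for all $x$ and all $\lambda=(\lambda_G,\lambda_H)$ with $\langle\lambda_G,\lambda_H\rangle\ge0$.

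Assumption (A3) holds if $F'$ is uniformly surjective. Given (A2), it also holds for strongly monotone lower-level problems, where $x=(u,y)$, $G(x)=y$, and $\langle H_y'(x)\xi,\xi\rangle\ge\eta\|\xi\|^2$ with $\eta>0$. Indeed, the $y$-part of $(F'(x))^{\rm T}\lambda$ is then $e=\lambda_G+(H_y'(x))^{\rm T}\lambda_H$, and $\langle e,\lambda_H\rangle\ge\eta\|\lambda_H\|^2$. Thus $\|\lambda_H\|\le\|e\|/\eta$ and $\|\lambda_G\|\le(1+\ell_F/\eta)\|e\|$.

Define

$$\sigma=\frac{\sigma_f}{\ell_F^2},\qquad\Lambda=\frac{\ell_f}{\sigma_F^2},\qquad\chi=\frac\Lambda\sigma\ge1 .$$

When $F$ is the identity mapping, $\chi$ is the usual condition number of $f$. We fix a global solution $x^*$ and write $F^*=F(x^*)$.

For either form, write $\mu^k=(\mu_G,\mu_H,\mu_0)$. We omit $k$, and the argument $x^k$ of $F$, $G$ and $H$, when no confusion can arise. In (1.1) the multiplier $\mu_0$ is a scalar, and we set $\mu_{0,i}=\mu_0$ for all $i$. As in [12], introduce $\lambda^k=(\lambda_G,\lambda_H)$ by

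$$\lambda_{G,i}=\mu_{G,i}-\mu_{0,i}H_i,\qquad\lambda_{H,i}=\mu_{H,i}-\mu_{0,i}G_i .$$

Stationarity in step 1 means that $f'(x^k)=(F'(x^k))^{\rm T}\lambda^k$. The contribution of the $i$th pair to $P_k$ is

$$P_{k,i}=\mu_{0,i}G_iH_i-\mu_{G,i}G_i-\mu_{H,i}H_i .$$

Direct expansion gives

$$\lambda_{G,i}\lambda_{H,i}=\mu_{G,i}\mu_{H,i}+\mu_{0,i}P_{k,i}, \tag{3.1}$$

$$-\langle\lambda^k,F\rangle=P_k+\sum_i\mu_{0,i}G_iH_i. \tag{3.2}$$

The next lemma describes the convex regime. It is a version, for infeasible iterates, of the Lagrangian sufficiency argument used in [1].

**LEMMA 3.1.** *Let (A1) and (A2) hold, and apply Algorithm 2.1 to (1.1) or (1.2). If*

$$K\|\lambda^k\|\le\sigma_f/2, \tag{3.3}$$

*then*

$$f(x^k)+\langle\lambda^k,F^*-F\rangle+\frac\sigma4\|F^*-F\|^2\le f^*. \tag{3.4}$$

*If, in addition, $\mu_{0,i}\le\sigma/2$ for all $i$, then*

$$f(x^k)+P_k\le f^*. \tag{3.5}$$

*For each $x^0$, every run with sufficiently small $c_0$ is well started.*

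*Proof.* Let $d=x^*-x^k$. By strong convexity, stationarity and (A2),

$$f^*\ge f(x^k)+\langle\lambda^k,F'(x^k)d\rangle+\frac{\sigma_f}2\|d\|^2\ge f(x^k)+\langle\lambda^k,F^*-F\rangle+\frac{\sigma_f-K\|\lambda^k\|}2\|d\|^2 .$$

Since $\|F^*-F\|\le\ell_F\|d\|$, this proves (3.4). From (3.2), $F^*\ge0$ and $G_i^*H_i^*=0$, we obtain

$$\langle\lambda^k,F^*-F\rangle\ge P_k+\sum_i\mu_{0,i}(G_i^*-G_i)(H_i^*-H_i)\ge P_k-\frac{\max_i\mu_{0,i}}2\|F^*-F\|^2,$$

and (3.5) follows.

Finally, let $c_0\to0$. By (2.1), $x^1$ stays in a bounded set, so $\mu^1\to0$ and $\lambda^1\to0$. Thus (3.5) holds for $k=1$ once $c_0$ is small. Since $P_1=E_1$, it implies (2.2). ∎

We now prove the dimension-free bound. The idea is that, once the single multiplier $\mu_0$ has left the convex regime, only $O(1+\log\chi)$ iterations can increase $V_k$ substantially. The exception is the case of small $\|F^*\|$, which has a direct argument.

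**THEOREM 3.2.** *For every $\rho\ge2$ there is $C>0$ with the following property. Let (A1)–(A3) hold, set $\Theta=C\chi^{2\omega}$, and suppose that*

$$\Theta K^2\Lambda\Delta\le\sigma_f^2, \tag{3.6}$$

*which is automatic for affine $G$ and $H$. Then every well started run of Algorithm 2.1 on the aggregated form (1.1) satisfies*

$$f(x^k)\le L_{c_{k-1}}(x^k,\bar\mu^{k-1})\le f_0+\Theta\Delta\qquad\text{for all }k\ge1. \tag{3.7}$$

*The sequence $\{x^k\}$ is bounded, and all its accumulation points are feasible.*

*Proof.* The last assertions follow from (3.7), because $f$ is coercive and $\|g(x^k)^+\|^2\le E_k/c_{k-1}$. If $\Delta=0$, then (3.7) follows from (2.2) and (2.4). So let $\Delta>0$.

Call $k$ *active* if $P_k>0$. For active $k$, summing (3.1) gives $\langle\lambda_G,\lambda_H\rangle\ge\mu_0P_k\ge0$. By (A3) and the inequality $\|f'\|^2\le2\ell_ff$,

$$\|\lambda^k\|^2\le2\Lambda f(x^k),\qquad\mu_0^kP_k\le\Lambda f(x^k). \tag{3.8}$$

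Fix $q$ such that (3.3) holds for all active $k\le q$. We first prove that

$$V_q\lesssim\chi^{2\omega}\Delta. \tag{3.9}$$

If $\mu_0^k\le\sigma/2$ for all active $k\le q$, this follows from (3.5) and Lemma 2.2. Otherwise, let $j\le q$ be the first active index with $\mu_0^j>\sigma/2$. The same argument up to $j-1$, followed by (2.6), gives $V_j\lesssim\Delta$. For $j=1$ this follows from (2.2).

Set $N(x)=(1+\|F(x)\|^2)^{1/2}$ and $\bar c=\max\{c_{j-1},\Lambda\}$. Since $\mu^k=\mu_0^k(H,G,1)+(\lambda^k,0)$, we have

$$\big|\,\|\mu^k\|-\mu_0^kN(x^k)\,\big|\le\|\lambda^k\|. \tag{3.10}$$

For $k=j$, this and (3.8) yield $\sigma N(x^j)\lesssim(\bar c\Delta)^{1/2}$. The function $N$ is Lipschitz-continuous with constant $\ell_F$, and each $x$ is within distance $(2f(x)/\sigma_f)^{1/2}$ of the unconstrained minimizer of $f$. As $\sigma\le\bar c$, it follows that

$$\sigma N(x)\lesssim\big(\bar c\,(f(x)+\Delta)\big)^{1/2}\qquad\text{for all }x. \tag{3.11}$$

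*Case 1: $\bar c=\Lambda$.* Applying (3.11) at $x^*$ gives $\Lambda\|F^*\|^2\lesssim\chi^2\Delta$. For active $k\le q$, relations (3.8) and (2.3) give

$$\langle\lambda^k,F^*\rangle\ge-\tfrac12f(x^k)-\Lambda\|F^*\|^2,$$

$$\mu_0^k\langle G,H\rangle=\frac{\mu_0^k(\mu_0^k-\bar\mu_0^{k-1})}{c_{k-1}}\ge-\frac{(\bar\mu_0^{k-1})^2}{4c_{k-1}}\ge-\frac{E_{k-1}}{4\rho}.$$

Inserting these bounds and (3.2) into (3.4), we obtain the assumption of Lemma 2.2 with $W=\Delta+\Lambda\|F^*\|^2$. Hence $V_q\lesssim\chi^2\Delta$.

*Case 2: $\bar c=c_{j-1}$.* Let $k>j$ be active. Using (2.3), (3.10), (3.8) and (3.11), and then $P_k\lesssim V_k$, we get

$$(c_{k-1}P_k)^{1/2}\le\|\mu^k\|\le\frac{\Lambda V_k}{P_k}N(x^k)+(2\Lambda V_k)^{1/2}\lesssim\chi\,\frac{V_k}{P_k}\,(\bar cV_k)^{1/2}.$$

Consequently,

$$(P_k^+/V_k)^3\lesssim\chi^2\rho^{j-k}\qquad\text{for all }k>j.$$

Let $l=j+\lceil2\log_\rho\chi\rceil$. The first estimate in (2.6) gives $V_l\lesssim\chi^{2\omega}\Delta$. Since $\sum_{k>l}P_k^+/V_k\lesssim1$, the second gives $V_k\lesssim V_l$ for all $k>l$. This proves (3.9).

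It remains to verify (3.3). Let $C_1\ge1$ be the constant in (3.9), and take $C=8\kappa C_1$, where $\kappa=(1+\rho)^2/\rho$. By (3.6) and (3.8), condition (3.3) holds at each active $k$ with $A_k\le\Theta\Delta/8$. We have $A_1\le\Delta\le\Theta\Delta/8$. If $A_k\le\Theta\Delta/8$ for all $k\le q$, then (3.9) applies, and $A_{q+1}\le\kappa V_q\le\Theta\Delta/8$. Induction gives (3.7). ∎

The next two examples show that the bound is not a property of stationary points, and that it must depend on $\chi$. In both, $n=2$, $s=1$, $G(x)=x_1$ and $H(x)=x_2$.

**EXAMPLE 3.1.** Let $f(x)=((x_1-1)^2+(x_2-\varepsilon)^2)/2$ with $0<\varepsilon<1$. Then $\chi=1$ and $\Delta=\varepsilon^2/2$. The point $(0,\varepsilon)$ is a strongly stationary strict local minimizer, and its ratio is $\varepsilon^{-2}$.

For $t>1/\varepsilon$, the point $x=(t\varepsilon-1,\ t-\varepsilon)/(t^2-1)$ is stationary for $L_c(\cdot,0)$ with $c=t/(x_1x_2)$. As $t\downarrow1/\varepsilon$, we have $c\to\infty$ and $x\to(0,\varepsilon)$. Thus Theorem 3.2 fails if (2.1) is dropped.

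**EXAMPLE 3.2.** Let $f(x)=\frac\chi4(x_1+x_2-2)^2+\frac14(x_1-x_2)^2$. For $\chi=1$ this is [12, Example 3.1]. Here $f_0=0$ and $\Delta=\chi/(\chi+1)$. A gradient method started on the line $x_1=x_2$ stays on it, so a well started run of this kind converges to the only feasible point of that line, the origin. The ratio there is $\chi+1$. We do not know the best power of $\chi$ in Theorem 3.2.

In the componentwise form, different multipliers can leave the convex regime at different times. We obtain the following weaker bound.

**THEOREM 3.3.** *For every $\rho\ge2$ there is $C>0$ with the following property. Let (A1) hold, let $F$ be affine, and let the inequality in (A3) hold for all $\lambda$. Then every well started run of Algorithm 2.1 on the componentwise form (1.2) satisfies the conclusions of Theorem 3.2 with*

$$\Theta=C\chi^{2\omega}s^{\omega/(1+\omega)} .$$

*Moreover, $E_k\to0$.*

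*Proof.* We may again assume that $\Delta>0$. Now (3.3) and $\|\lambda^k\|^2\le2\Lambda f(x^k)$ hold for all $k$.

Fix $k$ and put $c=c_{k-1}$. Let $\lambda_i$, $\mu_i$ and $F_i$ be the parts of $\lambda^k$, $\mu^k$ and $F(x^k)$ belonging to the $i$th pair. We claim that

$$P_{k,i}\le\Big(\frac{\|\lambda_i\|^4}c\Big)^{1/3}+\min\{\|\lambda_i\|,\|\mu_i\|\}\,\|F_i^-\|,\qquad c\|F_i^-\|\le\|\lambda_i\|+\bar\mu_{0,i}^{k-1}. \tag{3.12}$$

To check this, we omit the index $i$ from scalar data and note that $cGH\le\mu_0$.

Suppose that $G,H\ge0$; we may assume that $P_{k,i}>0$. Then $P_{k,i}=-\lambda_GG-\mu_HH\le|\lambda_G|G$, and similarly $P_{k,i}\le|\lambda_H|H$. By (3.1),

$$cP_{k,i}^3\le|\lambda_G\lambda_H|\,cGH\,P_{k,i}\le|\lambda_G\lambda_H|\,\mu_0P_{k,i}\le(\lambda_G\lambda_H)^2 .$$

Suppose that $G,H<0$. Then $\lambda_G=\mu_G+\mu_0|H|$ and $\lambda_H=\mu_H+\mu_0|G|$, so

$$c(\mu_0GH)^3\le(\mu_0^2GH)^2\le(\lambda_G\lambda_H)^2 .$$

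The rest of $P_{k,i}$ is $\mu_G|G|+\mu_H|H|$. The inequalities $c|G|\le\mu_G\le\lambda_G$ and $c|H|\le\mu_H\le\lambda_H$ now give (3.12).

Suppose that $G<0\le H$; the remaining case is symmetric. Then $P_{k,i}\le\lambda_G|G|\le\mu_G|G|$, which gives the first inequality. Also $c|G|\le\lambda_G+\mu_0H$, which gives the second if $\mu_0=0$. If $\mu_0>0$, then $c|G|H=\bar\mu_0-\mu_0$. Hence $(c|G|)^2\le|\lambda_G|\,c|G|+\bar\mu_0^2$, and so $c|G|\le|\lambda_G|+\bar\mu_0$. This proves (3.12).

We sum (3.12) over $i$, using

$$\sum_i\|\lambda_i\|^{4/3}\le s^{1/3}\|\lambda^k\|^{4/3},\qquad\|F^-\|\le\|F-F^*\|\lesssim(V_k/\sigma)^{1/2},\qquad\|\mu^k\|+\|\bar\mu^{k-1}\|\lesssim(cV_k)^{1/2}.$$

The result is

$$\frac{P_k^+}{V_k}\lesssim\Big(\frac{s\Lambda^2}{c_{k-1}V_k}\Big)^{1/3}+\min\Big\{\Big(\frac{c_{k-1}}\sigma\Big)^{1/2},\ \frac\Lambda{c_{k-1}}+\Big(\frac\Lambda{c_{k-1}}\Big)^{1/2}\Big\}. \tag{3.13}$$

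Let $j$ be the first index with $\max_i\mu_{0,i}^j>\sigma/2$. If there is none, then $V_k\lesssim\Delta$ for all $k$, by (3.5) and Lemma 2.2. Otherwise, as before, $V_j\lesssim\Delta$, and hence $\sigma^2/4\le c_{j-1}E_j\lesssim c_{j-1}\Delta$.

Let $l\ge j$ be the first index with $c_{l-1}V_l\ge s\Lambda^2$. If $l>j$, put $t=\rho^{l-1-j}$. By (2.6) and the choice of $l$,

$$V_l\lesssim V_{l-1}\lesssim\min\{t^\omega,\ s\chi^2/t\}\,\Delta\le(s\chi^2)^{\omega/(1+\omega)}\Delta .$$

The resulting bound on $V_l$ also holds if $l=j$.

For $k>l$, the first term in (3.13) is at most $\rho^{(l-k)/3}$. The second term has sum $\lesssim1$ over all $k$ with $c_{k-1}\notin[\sigma,\Lambda]$. The other indices are consecutive, and there are at most $1+\log_\rho\chi$ of them. We apply the first estimate in (2.6) across these indices and the second estimate elsewhere. This gives $V_k\lesssim\chi^\omega V_l$ for all $k\ge l$. Since $\omega\ge1$, (3.7) follows with the stated $\Theta$.

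Finally, (3.13) shows that $P_k^+\to0$, and (2.3) then gives $E_k\to0$. ∎

## 4. A lower bound for the componentwise form

A lower bound must specify the inner solver, since Algorithm 2.1 permits global minimization of the subproblems. By the *$k$th trajectory* we mean the solution of

$$\dot x(t)=-\frac{\partial L_{c_k}}{\partial x}(x(t),\bar\mu^k),\qquad x(0)=x^k .$$

Under (A1) and (A2), the augmented Lagrangian is coercive and has a locally Lipschitzian gradient. Hence the trajectory exists for all $t\ge0$ and is bounded, and its accumulation points satisfy the requirements of step 1. A *gradient run* is a run in which each $x^{k+1}$ is such an accumulation point.

**THEOREM 4.1.** *Let $\rho\ge2$ and $0<\gamma<1/2$. There is $\chi$ such that, for infinitely many $s$, some $f:\mathbb R^s\times\mathbb R^s\to\mathbb R$ satisfies (A1) with $\sigma_f=1$ and $\ell_f=\chi$ and has the following property.*

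*For $G(y,z)=y$ and $H(y,z)=z$, every well started gradient run on (1.2) with $c_0\le1$ converges to the same point $\bar x$. This point is a strict local minimizer satisfying lower-level strict complementarity, and*

$$f(\bar x)-f_0\ge s^\gamma\Delta>0 .$$

By Lemma 3.1, the conclusion holds for every starting point and all sufficiently small $c_0$, whatever choices are made in step 2.

The construction uses the fact that the product penalty begins to act on a pair of size $R$ when $c$ is of order $R^{-2}$. Pairs of very different sizes are therefore assigned to their branches one after another. We arrange that each wrong assignment forces many smaller pairs, of larger total weight, onto the wrong branch. The idea is borrowed from error propagation in sequential rounding, as in Babai's nearest plane procedure [5].

*Proof.* *Step 1: the problem.* Let $T\ge2$, and set

$$M=\lceil5\cdot10^4\rho^2T^2\rceil,\qquad\chi=520\,T .$$

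Fix $T$ so large that $\log T/\log M>\gamma$. Index the pairs by the vertices $v$ of the complete $M$-ary tree with levels $0,\dots,h$, so that $s\le2M^h$. For $r\in(0,1]$, to be chosen below, put $r_i=r(T/M)^{i/2}$. For $v$ at level $i$, let $R_v=r_i$, and introduce the scaled variables

$$Y_v=y_v/R_v,\qquad Z_v=z_v/R_v,\qquad S_v=Y_v+Z_v,\qquad U_v=Z_v-Y_v .$$

Let $\pi(v)$ be the parent of $v$. For the root, $U_{\pi(v)}$ denotes the constant $1/2$. Let $\theta$ be the convex function with $\theta(0)=0$ and $\theta'(t)=\min\{2,t^+\}$. Define

$$f(y,z)=\sum_vR_v^2\Big(\frac\chi4(S_v-1)^2+\frac14(U_v+1)^2+\frac12\theta\big(16U_{\pi(v)}-6-U_v\big)\Big).$$

Use the orthonormal coordinates $(y_v+z_v)/\sqrt2$ and $u_v=(z_v-y_v)/\sqrt2$. The two quadratic terms have curvatures $\chi$ and $1$, respectively. The remaining sum is convex and depends only on $u$. Its curvature is bounded by the quadratic form

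$$\sum_v\big(16(T/M)^{1/2}u_{\pi(v)}-u_v\big)^2\le(512T+2)\|u\|^2,$$

where the parent term is absent for the root. Thus (A1) holds with $\sigma_f=1$ and $\ell_f=\chi$.

At the feasible point with $(Y_v,Z_v)=(1,0)$ for all $v$, only the root contributes to $f$. Hence

$$0\le f_0\le f^*\le r^2\theta(3)/2=2r^2. \tag{4.1}$$

On the $k$th trajectory, write $c=c_k$, $\bar\alpha_v=\bar\mu^k_{G,v}/R_v$ and $\bar\beta_v=\bar\mu^k_{H,v}/R_v$. Put

$$\alpha_v=(\bar\alpha_v-cY_v)^+,\qquad\beta_v=(\bar\beta_v-cZ_v)^+,\qquad m_v=(\bar\mu^k_{0,v}+cR_v^2Y_vZ_v)^+,$$

$$w_v=\theta'(16U_{\pi(v)}-6-U_v),\qquad\Phi_v=-(U_v+1)+w_v-\frac{16T}M\sum_{v':\,\pi(v')=v}w_{v'} .$$

Omitting $v$, the gradient flow is

$$\dot Y=\tfrac12\big(\chi(1-S)-\Phi\big)-mZ+\alpha,\qquad\dot Z=\tfrac12\big(\chi(1-S)+\Phi\big)-mY+\beta. \tag{4.2}$$

In particular,

$$\dot S=\chi(1-S)-mS+\alpha+\beta,\qquad\dot U=\Phi+mU+\beta-\alpha, \tag{4.3}$$

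$$\frac d{dt}(SU)=\chi U(1-S)+S\Phi+2\beta Z-2\alpha Y. \tag{4.4}$$

Statements about the $k$th trajectory will include the point $x^{k+1}$, where all these right-hand sides vanish.

*Step 2: a priori bounds.* In this step, $\Gamma$ denotes constants depending only on $\rho$, $T$ and $h$, and not on $r$ or the run. By Theorem 3.3, (2.4) and (4.1), the augmented Lagrangian is at most $\Gamma r^2$ on every trajectory with $k\ge1$. On such a trajectory, therefore,

$$|Y|,|Z|\le\Gamma,\qquad\alpha,\beta\le\Gamma\sqrt c,\qquad m\le\Gamma r\sqrt c .$$

Since $\alpha\ge-cY$ and $\beta\ge-cZ$, we get $Y,Z\ge-\Gamma/\sqrt c$ and $mY,mZ\ge-\Gamma r$.

For $k\ge2$, stationarity in (4.2) at the end of the preceding trajectory gives $\bar\alpha,\bar\beta\le\Gamma(1+r\sqrt c)$. Hence $\alpha Y\le\bar\alpha^2/(4c)\le\Gamma(1/c+r^2)$.

It follows that there are $\hat c\ge\rho^2$ and $\hat r\in(0,1]$, depending only on $\rho$, $T$ and $h$, such that for $r\le\hat r$ every trajectory with $c_k\ge\hat c$ satisfies

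$$Y,Z\ge-\tfrac18,\qquad mY,mZ\ge-\tfrac12,\qquad\alpha Y\le\tfrac12,\qquad\bar\alpha,\bar\beta\le\tfrac c8. \tag{4.5}$$

Here $c_k\ge\hat c$ implies $k\ge2$, since $c_0\le1$. The last bounds in (4.5) give $\alpha=0$ when $Y\ge1/8$, and $\beta=0$ when $Z\ge1/8$.

If $Y\ge3/2$ on such a trajectory, then $S\ge5/4$ and $-\Phi\le S+1+32T$. Consequently,

$$2\dot Y\le\chi(1-S)+S+2+32T<0 .$$

Similarly, $Z\ge3/2$ implies $\Phi\le S+1$ and $\dot Z<0$. Thus $Y,Z<3/2$ at the end of the trajectory, and later trajectories cannot cross these bounds. For $c_k\ge\rho\hat c$ we therefore have

$$Y,Z\le\tfrac32,\qquad|U|\le2,\qquad|\Phi|\le35T. \tag{4.6}$$

The multiplier update now gives

$$\mu_{0,v}^{k+1}\le\sum_{l=0}^kc_l(y_v^{l+1}z_v^{l+1})^+\le R_v^2\big(\tfrac92c_k+\Gamma\hat c\big)\le5c_kR_v^2 \tag{4.7}$$

whenever $c_k\ge\tilde c$, for some $\tilde c\ge\rho\hat c$ depending only on $\rho$, $T$ and $h$.

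Fix $r\le\hat r$ with $25\rho\tilde cr^2\le1$. For $i=0,\dots,h+1$, let $k_i$ be the largest $k$ with $c_kr_i^2\le1/25$. Then $c_{k_0}\ge\tilde c$, so (4.5)–(4.7) hold for all $k\ge k_0$.

*Step 3: directions of the flow.* On every trajectory with $k\ge k_0$, the following statements hold for each $v$.

**(a)** *If $U\ge1/4$ and $S\le3/4$, then $d(SU)/dt>0$.*

Indeed, (4.5) gives $Z>0$ and $S\ge0$. The right-hand side of (4.4) is thus at least $\chi/16-\frac34\cdot35T-1>0$.

**(b)** *If $U_{\pi(v)}\ge1/2$, $U\le1/4$ and $S\ge3/4$, then $\dot U\ge1/2+mU$.*

Here $Y\ge1/4$, so $\alpha=0$. Also $w_v\ge7/4$. For every child $v'$ we have $16U-6-U_{v'}\le0$, so $w_{v'}=0$. Hence $\Phi\ge1/2$, and (4.3) applies.

**(c)** *If $1/4\le U\le1/2$, $S\ge3/4$ and $cR_v^2\ge2000T$, then $\dot U>0$.*

Here $Y\ge1/8$, so $\alpha=0$. Moreover, $YZ=(S^2-U^2)/4\ge5/64$. Hence $mU\ge5cR_v^2/256>35T\ge-\Phi$.

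For $a\in\{1/4,1/2\}$, define the closed set

$$\Omega_v(a)=\{(y,z)\mid U_v\ge a,\ \ S_vU_v\ge3a/4\}.$$

On this set, equality in the first condition implies $S_v\ge3/4$, and equality in the second implies $S_v\le3/4$. By (a) and (b), a trajectory cannot leave $\Omega_v(1/4)$ while $U_{\pi(v)}\ge1/2$. By (a) and (c), it cannot leave $\Omega_v(1/2)$ if $cR_v^2\ge2000T$. Statement (a) also shows that a stationary point with $U_v\ge a$ has $S_v>3/4$, and so belongs to $\Omega_v(a)$.

*Step 4: propagation through the tree.* We prove by induction on $i$ that, for each $v$ at level $i$, all trajectories with $k\ge k_{i+1}$ lie in $\Omega_v(1/2)$. By the induction hypothesis, or by definition if $v$ is the root, $U_{\pi(v)}\ge1/2$ on all trajectories with $k\ge k_i$.

At $x^{k_i+1}$, estimate (4.7) gives $m\le1/5$. The equation $\dot S=0$ then gives

$$S=\frac{\chi+\alpha+\beta}{\chi+m}>\frac34 .$$

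If $U\le1/4$, statement (b) would give $\dot U\ge1/2-2/5>0$, contradicting stationarity. Hence $x^{k_i+1}\in\Omega_v(1/4)$, and all later trajectories remain in this set.

For $k\ge k_{i+1}-1$, the definition of $k_{i+1}$ gives

$$c_kr_i^2=\frac MT\,c_kr_{i+1}^2>\frac M{25\rho^2T}\ge2000T .$$

In particular, $k_{i+1}-1>k_i$. The stationary point $x^{k_{i+1}}$ therefore has $U\ge1/4$ and $S>3/4$, and (c) forces $U>1/2$. So this point belongs to $\Omega_v(1/2)$, which later trajectories cannot leave. This completes the induction.

*Step 5: the limit.* By Theorem 3.3, $\{x^k\}$ is bounded and each accumulation point $\bar x=(\bar y,\bar z)$ is feasible. Since $U_v\ge1/2$ at $\bar x$ for every $v$, we have $\bar y=0$ and $\bar z>0$.

For large $k$, Step 4 and (4.5) give $z_v^k\ge3R_v/8$ and $\mu_{H,v}^k=0$. The inequalities $-c_{k-1}y_v^k\le\mu_{G,v}^k$ and $c_{k-1}y_v^kz_v^k\le\mu_{0,v}^k$ imply $|y_v^k|=O(\|\mu^k\|/c_{k-1})$. Hence

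$$\Big|\frac{\partial f}{\partial z_v}(x^k)\Big|=\mu_{0,v}^k|y_v^k|=O(E_k)\to0 .$$

Thus $\bar x$ is the unique minimizer of $f$ on the subspace $y=0$, and the whole sequence converges to it. Near $\bar x$ the feasible set coincides with this subspace, so $\bar x$ is a strict local minimizer of the MPCC.

The leaves alone contribute at least $\frac9{16}M^hr_h^2=\frac9{16}T^hr^2$ to $f(\bar x)$. For large $h$ this exceeds $f^*$, so $\Delta>0$ by Theorem 3.3. From (4.1),

$$\frac{f(\bar x)-f_0}{\Delta}\ge\frac{f(\bar x)}{f^*}\ge\frac{T^h}4 .$$

Since $s\le2M^h$ and $T>M^\gamma$, the right-hand side is at least $s^\gamma$ for all large $h$. ∎

**REMARK 4.1.** Theorem 3.2 applies to the problems just constructed. Rewriting them in the form (1.1), and changing nothing in the method, reduces the ratio to a constant independent of $s$.

For the quadratic penalty method, Theorems 3.3 and 4.1 identify $1/2$ as the smallest exponent of $s$ valid for all condition numbers. With multiplier updates, that exponent lies between $1/2$ and

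$$\frac\omega{1+\omega}=1-\frac{\log\rho}{2\log(1+\rho)},$$

which is less than $0.52$ for $\rho=10$.

**REMARK 4.2.** Our proofs use exact stationarity in the subproblems and an increase of the penalty parameter at every iteration. They do not cover runs that keep $c_k$ fixed after a successful progress test, which [12, Algorithm 2.1] also allows. Nor do they cover the two forms in [12] in which the products are constrained by equalities.
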